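# Convex Relaxations of ReLU Networks Lose Only a Constant Factor: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Pilanci showed that, on $n$ Gaussian data points, a randomly subsampled convex program approximates the optimal value of a regularized two-layer ReLU network within a factor $O(\sqrt{\log n})$. We give a short proof of their theorem. It reproduces the output of an arbitrary network inside the convex program, and it controls the cost of the cone constraints by counting lattice points. The only quoted estimates are the matrix Chernoff inequality and three textbook Gaussian tail bounds. At the same width, the argument gives a constant factor, for all labels and all regularization strengths at once.

## 1. Introduction

Training a two-layer ReLU network with weight decay is a non-convex problem. It has an exact convex reformulation, with one block of variables for each activation pattern of the data (Pilanci & Ergen, 2020). There are exponentially many patterns, so in practice only a random sample is kept.

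Kim & Pilanci (2024, Theorem 2.1) justified this practice for Gaussian data whose sample size $n$ is proportional to the dimension $d$. They showed that sampling raises the optimal value by a factor of at most $O(\sqrt{\log n})$, and they asked whether the logarithm can be removed. Their proof has three parts, and we replace each with a shorter argument.

- They compare several intermediate programs through their duals. We interpolate the output of a given network, which leaves the loss unchanged. Neither these duals nor the exact reformulation is needed.
- They bound a kernel eigenvalue using the asymptotic theorem of El Karoui (2010), with smoothing and perturbation steps. We discard two Gram matrices and use diagonal dominance.
- They analyze the constraint cones using the Gaussian min-max theorem, further dual programs and order statistics. We take one union bound over lattice points. This step also removes the logarithm.

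Section 2 states the theorem. Section 3 treats interpolation without cone constraints, and Section 4 restores the constraints. The appendices contain the complete proofs.

### 1.1. Prior and Related Work

**Convex relaxations and cone decompositions:** Mishkin et al. (2022) introduced the plan of dropping the cone constraints and then writing each weight as a difference of two cone vectors. Kim and Pilanci follow this plan, and so do we. From their paper we also keep the use of matrix Chernoff, the rotation of the sampled direction onto a coordinate axis, and the reduction of the decomposition problem to an estimate for nonnegative vectors. We know of no other proof of their theorem. Udupi et al. (2026) obtain related sampling guarantees for threshold and spiking networks.

**Eigenvalues of the tangent kernel:** Expanding this kernel in entrywise powers and applying diagonal dominance is a known method; see Bubeck et al. (2020), and also Oymak & Soltanolkotabi (2020) and Nguyen et al. (2021). Proposition 3.1 is a version of the argument of Bubeck et al.

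**Restricted singular values:** Combining a small net with a small-ball estimate is standard in the study of compressible vectors (Rudelson & Vershynin, 2009). Nets built by random rounding are in the spirit of Maurey's empirical method, and were developed by Klartag & Livshyts (2018) and Livshyts (2018). The ratio $\|Z\|/\sigma$ in Proposition 4.1 is a condition number in the sense of Renegar (see Amelunxen & Lotz, 2014), and that proposition is an error bound of the type due to Hoffman (1952). Our contribution is to apply these ideas to activation cones, where a single infinite-series identity controls both the size of the net and the rounding error.

## 2. Main Results

### 2.1. Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, let $y\in\mathbb R^n$, and let $\beta>0$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm. For an even width $m$, the training problem is
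$$
p^*=\min_{u_l,\alpha_l}\ \frac12\Big\|\sum_{l=1}^m (Xu_l)_+\alpha_l-y\Big\|^2+\frac\beta2\sum_{l=1}^m\big(\|u_l\|^2+\alpha_l^2\big). \tag{1}
$$

**Gaussian relaxation:** Draw $g_1,g_2,\ldots\sim\mathcal N(0,I_d)$, independently of each other and of $X$. Set
$$
D_i=\operatorname{diag}(\mathbf 1[Xg_i\ge0]),\qquad Z_i=(2D_i-I)X,\qquad \mathcal K_i=\{u: Z_iu\ge0\}.
$$
The relaxed problem is
$$
\tilde p^*=\min_{u_i,v_i\in\mathcal K_i}\ \frac12\Big\|\sum_{i=1}^{m/2} D_iX(u_i-v_i)-y\Big\|^2+\beta\sum_{i=1}^{m/2}\big(\|u_i\|+\|v_i\|\big). \tag{2}
$$
By the triangle inequality, deleting a repeated pattern does not change $\tilde p^*$.

**Assumption (A1):** The entries of $X$ are independent $\mathcal N(0,1)$ variables, and $n/d=c\ge1$.

### 2.2. Overview of Theoretical Results

**Theorem 2.1.** *Assume (A1) and $d\ge(40c)^3$. For $\delta\in(0,1)$, put*
$$
k=\big\lceil 160(\sqrt c+1)^2\log(n/\delta)\big\rceil,\qquad \delta'=2n^2e^{-d^{1/3}/2},\qquad \delta''=17e^{-d/5}.
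$$
*With probability at least $1-\delta-\delta'-k\delta''$, the bounds*
$$
p^*\le\tilde p^*\le 3600(\sqrt c+1)\,c^{3/2}\,p^*
$$
*hold simultaneously for all $y\in\mathbb R^n$, all $\beta>0$ and all even $m\ge320(\sqrt c+1)^2\log(n/\delta)$.*

**Remark 2.2.** This implies the detailed form of the theorem of Kim and Pilanci, given in their Appendix D.

- Their factor is $2\sqrt{20}(\sqrt c+1)(2+200c\sqrt{c\log 2n})$, which exceeds ours for every $n\ge30$.
- Their failure probability is $\delta+\delta'+m\delta''$, with $\delta'>0$ fixed and $\delta''=n^{-10}+e^{-\Omega(d)}$. Ours is smaller for large $d$.
- They also require $m$ to be at least the critical width $m^*$ of the exact reformulation, and they impose a condition relating $\beta$ to $y$. We need neither.

Problem (2) is a second-order cone program of polynomial size. Appendix D converts its solution into a network with the same objective value, so their polynomial-time algorithm achieves a constant factor as well.

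### 2.3. Notation for the Proof

Inequalities, absolute values and floors of vectors are taken entrywise. Let
$$
\rho_{jl}=\frac{x_j^Tx_l}{\|x_j\|\|x_l\|},\qquad \mathcal M=\mathbb E\big[D_1XX^TD_1\,\big|\,X\big].
$$
We call $X$ *regular* if
$$
\|X\|^2\le\tfrac32(\sqrt c+1)^2d,\qquad 0.95d\le\|x_j\|^2\le1.05d\ \ \text{for all } j,\qquad |\rho_{jl}|\le d^{-1/3}\ \ \text{for all } j\ne l.
$$
By Appendix A, $X$ is regular with probability at least $1-\delta'$. The hypotheses and notation of Theorem 2.1 remain in force from now on.

### 2.4. Overall Proof Strategy

A network with output $f\in\mathbb R^n$ pays a penalty of at least $\beta\|f\|/\|X\|$, and $\|X\|=O(\sqrt d)$. It therefore suffices to show that the relaxation can produce every $f$ exactly, with total weight $O(\|f\|/\sqrt d)$. We first do this with unconstrained weights. We then split each weight into two cone vectors of comparable norm.

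## 3. Guarantees for Unconstrained Interpolation

After normalization and removal of its linear and quadratic terms, $\mathcal M$ has off-diagonal entries of order $\rho_{jl}^4$. These are negligible even when summed over a row, which gives the following bound.

**Proposition 3.1.** *If $X$ is regular, then $\mathcal M\succeq\frac d{12}I$.*

A sample of $k$ patterns retains half of this bound, so least squares yields small interpolating weights.

**Proposition 3.2.** *Fix a regular $X$. With probability at least $1-\delta$ over $g_1,\dots,g_k$, every $f\in\mathbb R^n$ can be written as*
$$
f=\sum_{i=1}^kD_iXw_i\qquad\text{with}\qquad\sum_{i=1}^k\|w_i\|\le\sqrt{24/d}\,\|f\|.
$$

Both propositions are proved in Appendix B.

## 4. Extension to the Cone Constraints

### 4.1. Cone Sharpness

The cone $\{u:Zu\ge0\}$ can be thin only if some nonnegative combination of the rows of $Z$ nearly cancels.

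**Proposition 4.1.** *Let $Z\in\mathbb R^{n\times d}$ and $\sigma>0$ satisfy $\|Z^T\nu\|\ge\sigma\|\nu\|$ for all $\nu\ge0$. Then every $w\in\mathbb R^d$ equals $u-v$ for some $u,v$ with $Zu\ge0$, $Zv\ge0$ and*
$$
\|u\|+\|v\|\le(1+\|Z\|/\sigma)\|w\|.
$$

For a sampled cone, every row of $Z_i$ has a positive component along $g_i$. These components cannot cancel, so a nearly cancelling $\nu\ge0$ lies in a small simplex. At a suitable scale, this simplex contains only $e^{2d}$ lattice points. That is few enough to rule out cancellation in the other $d-1$ directions by a union bound.

**Theorem 4.2.** *Fix $i$. Outside an event of probability at most $\delta''$, if $X$ is regular then*
$$
\|Z_i^T\nu\|\ge\frac{\sqrt d}{240c}\,\|\nu\|\qquad\text{for all }\nu\ge0. \tag{3}
$$

Both statements are proved in Appendix C.

### 4.2. Proof of the Main Result

Interpolating a network's output by Proposition 3.2 multiplies its penalty by at most $6(\sqrt c+1)$. Splitting the weights by Proposition 4.1 and Theorem 4.2 costs a further factor of at most $600c^{3/2}$. Neither step changes the loss, and Theorem 2.1 follows. Appendix D gives the details.

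## 5. Conclusion

For Gaussian data with $n/d=c$ fixed, $O(\log n)$ sampled patterns reproduce the output of every two-layer network with at most $O(c^2)$ times its penalty. This proves the theorem of Kim and Pilanci and answers their question about the logarithm. We have not optimized the numerical constants, and we do not know the best dependence on $c$.

## A. Useful Lemmas

**Lemma A.1** (Matrix Chernoff; Tropp, 2015, Section 5.1). *Let $A_1,\dots,A_k$ be independent symmetric $n\times n$ random matrices with $0\preceq A_i\preceq RI$ and $\mathbb EA_i\succeq\mu I$, where $\mu>0$. Then $\frac1k\sum_iA_i\succeq\frac\mu2I$ with probability at least $1-ne^{-k\mu/(8R)}$.*

**Lemma A.2** (Gaussian tails). *Under (A1), for $t>0$, $0<s<1$ and $j\neq l$,*
$$
\mathbb P(\|X\|>\sqrt n+\sqrt d+t)\le e^{-t^2/2},\qquad
\mathbb P\big(\big|\|x_j\|^2-d\big|>sd\big)\le2e^{-ds^2/8},\qquad
\mathbb P(|\rho_{jl}|>s)\le2e^{-ds^2/2}.
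$$

These are, in order, Davidson & Szarek (2001, Theorem II.13), Wainwright (2019, Example 2.11) and Ball (1997, Lemma 2.2). By a union bound, $X$ fails to be regular with probability at most
$$
e^{-d/10}+2ne^{-d/3200}+n^2e^{-d^{1/3}/2}.
$$
This is at most $\delta'$, because $d\ge40^3$.

## B. Proofs in Section 3

**Proof of Proposition 3.1.** Projecting $g_1$ onto a plane containing $x_j$ and $x_l$ shows that
$$
\mathbb P_{g_1}(x_j^Tg_1\ge0,\ x_l^Tg_1\ge0)=\frac{\pi-\arccos\rho_{jl}}{2\pi}=\frac14+\frac{\arcsin\rho_{jl}}{2\pi}.
$$
Hence
$$
\frac{\mathcal M_{jl}}{\|x_j\|\|x_l\|}=\frac{\rho_{jl}}4+\frac{\rho_{jl}^2}{2\pi}+\psi(\rho_{jl}),\qquad\text{where }\psi(t)=\frac{t(\arcsin t-t)}{2\pi}.
$$
The matrices $(\rho_{jl})$ and $(\rho_{jl}^2)$ are the Gram matrices of the vectors $x_j/\|x_j\|$ and of their tensor squares, so both are positive semidefinite.

The power series of $\psi$ starts at $t^4$ and has nonnegative coefficients. Thus $|\psi(t)|\le\psi(1)t^4$ on $[-1,1]$, and $\psi(1)=\frac14-\frac1{2\pi}>0.09$. Regularity gives $\sum_{l\ne j}\rho_{jl}^4\le nd^{-4/3}\le\frac1{40}$. By Gershgorin's theorem, $(\psi(\rho_{jl}))\succeq0.09\cdot\frac{39}{40}I$. Therefore
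$$
\mathcal M\succeq0.09\cdot\tfrac{39}{40}\cdot0.95\,d\,I\succeq\tfrac d{12}I.\qquad\square
$$

**Proof of Proposition 3.2.** Apply Lemma A.1 to $A_i=D_iXX^TD_i$, with $\mu=d/12$ and $R=\frac32(\sqrt c+1)^2d$. Since $8R/\mu=144(\sqrt c+1)^2$, with probability at least $1-\delta$ we have
$$
A:=\sum_{i=1}^kA_i\succeq\frac{kd}{24}I.
$$
Given $f$, set $w_i=X^TD_iA^{-1}f$. Then $\sum_iD_iXw_i=f$, and
$$
\Big(\sum_i\|w_i\|\Big)^2\le k\sum_i\|w_i\|^2=k\,f^TA^{-1}f\le\frac{24}d\|f\|^2.\qquad\square
$$

## C. Proofs in Section 4

**Proof of Proposition 4.1.** Put $r=|Zw|$. We claim that some $h$ with $\|h\|\le\|r\|/\sigma$ satisfies $Zh\ge r$.

Otherwise the compact convex set $\{Zh-r:\|h\|\le\|r\|/\sigma\}$ is disjoint from the nonnegative orthant. Strict separation then gives $\nu\ge0$ with
$$
0>\max_{\|h\|\le\|r\|/\sigma}\nu^T(Zh-r)=\frac{\|r\|}{\sigma}\|Z^T\nu\|-\nu^Tr\ge\|r\|\|\nu\|-\nu^Tr\ge0,
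$$
a contradiction.

Now take $u=(h+w)/2$ and $v=(h-w)/2$. Then $Zu\ge0$, $Zv\ge0$, and $\|u\|+\|v\|\le\|h\|+\|w\|\le(1+\|Z\|/\sigma)\|w\|$. $\square$

**Proof of Theorem 4.2.** Condition on $g_i$, and rotate $\mathbb R^d$ so that $g_i$ points along the first axis. This preserves the law of $X$ and all norms involved. The matrix $Z=Z_i$ is now obtained by multiplying each row of $X$ by the sign of its first entry. So $Z=[\,b\ \ W\,]$, where $b$ has independent $|\mathcal N(0,1)|$ entries and $W$ is an $n\times(d-1)$ standard Gaussian matrix independent of $b$.

*Step 1: count lattice points.* Put $a=4cb$, and define
$$
\Lambda=\{q\in\mathbb Z_{\ge0}^n: a^Tq\le d\},\qquad
\Phi=\sum_{q\in\mathbb Z_{\ge0}^n}e^{-a^Tq}=\prod_{j=1}^n\frac1{1-e^{-a_j}}.
$$
Then $|\Lambda|\le e^d\Phi$. Each $a_j$ has density at most $\sqrt{2/\pi}/(4c)\le1/(5c)$. The substitution $s=\sqrt{1-e^{-t}}$ gives
$$
\mathbb E(1-e^{-a_j})^{-1/2}-1\le\frac1{5c}\int_0^\infty\big((1-e^{-t})^{-1/2}-1\big)\,dt=\frac1{5c}\int_0^1\frac{2\,ds}{1+s}<\frac{0.3}c.
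$$
By independence, $\mathbb E\sqrt\Phi\le e^{0.3d}$. By Markov's inequality, except with probability at most $e^{-d/5}$,
$$
\Phi\le e^d,\qquad\text{and hence}\qquad|\Lambda|\le e^{2d}. \tag{4}
$$

*Step 2: take a union bound.* Fix $b$ satisfying (4). For each $q\ne0$, the ratio $\|W^Tq\|^2/\|q\|^2$ has law $\chi^2_{d-1}$, and
$$
\mathbb P\big(\chi^2_{d-1}\le d/256\big)\le e^{d/2}\,\mathbb Ee^{-128\chi^2_{d-1}}=e^{d/2}\,257^{-(d-1)/2}\le e^{d/2}\,16^{1-d}.
$$
Hence, except with probability at most $16(e^{5/2}/16)^d\le16e^{-d/5}$,
$$
\|Z^Tq\|^2\ge\|W^Tq\|^2\ge\frac d{256}\|q\|^2\qquad\text{for all }q\in\Lambda. \tag{5}
$$
The two exceptional probabilities sum to at most $\delta''$.

*Step 3: round to the lattice.* Fix a regular $X$ for which (4) and (5) hold. By homogeneity, (3) follows once we show that
$$
\nu\ge0\ \text{ and }\ \|Z^T\nu\|\le\frac d{8c}\qquad\text{imply}\qquad\|\nu\|\le30\sqrt d.
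$$
Take such a $\nu$. The first coordinate of $Z^T\nu$ is $b^T\nu$, so $a^T\nu\le d/2$.

Let $\theta=\nu-\lfloor\nu\rfloor\in[0,1)^n$. The inequalities $1\le t+e^{-t}$ and $e^{-t}\le-\log(1-e^{-t})$, valid for $t>0$, give
$$
\|\theta\|^2\le\sum_j\theta_j\le\sum_j\big(a_j\theta_j+e^{-a_j}\big)\le a^T\nu+\log\Phi\le1.5d.
$$
Form a random lattice point $q$ by adding independent Bernoulli$(\theta_j)$ variables to the coordinates of $\lfloor\nu\rfloor$. Then $q\ge\lfloor\nu\rfloor\ge0$ and $\mathbb Eq=\nu$. Since $\mathbb E\,a^Tq\le d/2$, Markov's inequality gives $q\in\Lambda$ with probability at least $1/2$. The rows of $Z$ are $\pm x_j$, so (5) yields
$$
\frac d{512}\big\|\lfloor\nu\rfloor\big\|^2\le\mathbb E\|Z^Tq\|^2=\|Z^T\nu\|^2+\sum_j\theta_j(1-\theta_j)\|x_j\|^2\le\frac{d^2}{64}+1.5d\cdot1.05d\le1.6d^2.
$$
Therefore $\|\nu\|\le\|\lfloor\nu\rfloor\|+\|\theta\|\le\sqrt{820d}+\sqrt{1.5d}\le30\sqrt d$. $\square$

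## D. Proof of the Main Theorem

**Proof of Theorem 2.1.** *Lower bound.* For $u\in\mathcal K_i$ we have $D_iXu=(Xu)_+$. Given a feasible point of (2), turn each nonzero $u_i$ and $v_i$ into the neurons
$$
\Big(u_i/\sqrt{\|u_i\|},\ \sqrt{\|u_i\|}\Big)\qquad\text{and}\qquad\Big(v_i/\sqrt{\|v_i\|},\ -\sqrt{\|v_i\|}\Big).
$$
This network has at most $m$ neurons and the same objective value. Hence $p^*\le\tilde p^*$.

*Upper bound.* With probability at least $1-\delta-\delta'-k\delta''$, the matrix $X$ is regular, the conclusion of Proposition 3.2 holds, and (3) holds for every $i\le k$. This event does not involve $y$, $\beta$ or $m$, and we assume that it occurs. Note that $m/2\ge k$.

Take any network in (1). Let $f=\sum_l(Xu_l)_+\alpha_l$ be its output, and let $P=\frac12\sum_l(\|u_l\|^2+\alpha_l^2)$. Then
$$
\|f\|\le\|X\|\sum_l\|u_l\||\alpha_l|\le\|X\|P.
$$
Proposition 3.2 gives $f=\sum_{i\le k}D_iXw_i$ with
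$$
\sum_i\|w_i\|\le\sqrt{24/d}\,\|X\|P\le6(\sqrt c+1)P.
$$
Since $\|Z_i\|=\|X\|\le\sqrt{6cd}$, Proposition 4.1 and (3) give $w_i=u_i'-v_i'$ with $u_i',v_i'\in\mathcal K_i$ and
$$
\|u_i'\|+\|v_i'\|\le\big(1+240\sqrt6\,c^{3/2}\big)\|w_i\|\le600c^{3/2}\|w_i\|.
$$
Set $u_i'=v_i'=0$ for $i>k$. This is a feasible point of (2) with output $f$. With $C=3600(\sqrt c+1)c^{3/2}\ge1$, it follows that
$$
\tilde p^*\le\tfrac12\|f-y\|^2+C\beta P\le C\Big(\tfrac12\|f-y\|^2+\beta P\Big).
$$
Minimizing over networks gives $\tilde p^*\le Cp^*$. $\square$
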